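# A Utilization Plateau in Parallel Discrete-Event Simulations on a Ring with Sparse Random Links

Claude

*Autonomous unpublished manuscript*

**Random links between processing elements (PEs) can keep the virtual times of a conservative parallel simulation close together. We determine what is gained by giving links to only a fraction $q$ of the PEs. The setting is a ring with one site per PE, Poisson events, and links that are checked at every step. We prove that, in the limit of many PEs, the steady-state utilization has exactly the same value for all $0<q<1-1/\sqrt2$. This value is at most $1/5$, strictly below that of the ring without links, so the utilization jumps at $q=0$. The mean squared spread of the virtual times stays bounded for every fixed $q>0$, and its time average is of order $q^{-2}$ for small $q$. Making such links very sparse therefore widens the time horizon and recovers no speed.**

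A parallel discrete-event simulation divides a large asynchronous system among many processing elements (PEs), each with its own virtual time. Under the conservative rule (*1*), a PE waits whenever a neighbor is behind it. Two quantities decide whether the simulation scales. The utilization is the fraction of PEs doing work, and the width is the standard deviation of their virtual times. On a ring, the measured utilization tends to $0.2464$, but the width grows without bound (*2*).

Korniss, Novotny, Guclu, Toroczkai and Rikvold (*3*) found that random links remove this growth, and they considered two ways of making the links cheap. In the first, every PE has a link and consults it with small probability. In the second, only a small fraction $q$ of the PEs have links, which are consulted at every step. They asked whether the second scheme also controls the width. Their data at $q=0.10$ suggested that it does, at some cost in utilization. Here we answer their question and show that the cost does not vanish as $q\to0$.

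Later work on sparse links has been perturbative or numerical. For the linear Edwards–Wilkinson model, Kozma, Hastings and Korniss (*4*) found a squared width inversely proportional to the link density. Ziganurova and Shchur (*5*) simulated the conservative rule on networks where a PE may carry several links. They fitted the loss of utilization to a power of the density, with exponent $0.51$ for $10^3$ PEs and $0.41$ for $10^4$, extrapolated to $0.31$.

The closest rigorous results concern ballistic deposition, whose growth rate is the reciprocal of the utilization. Atar, Athreya and Kang (*6*) placed this rate between $3.21$ and $5.35$ on large rings. Braun (*7*) proved that it increases strictly when an edge is added to a finite graph, but gave no bound on the increase that is uniform in the size.

We use the following model on a connected graph $G$. Let $[i]$ consist of the vertex $i$ and its neighbors, and start from $\tau_i(0)=0$. At step $t$, each PE with $\tau_i(t)=\min_{j\in[i]}\tau_j(t)$ adds an independent exponential variable of mean one to its virtual time. The others idle. If $G$ has $N$ vertices, the utilization $u(G)$ is the long-run fraction of steps at which a PE updates, and

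$$w^2(t)=\frac1N\sum_i\big[\tau_i(t)-\bar\tau(t)\big]^2,\qquad \bar\tau(t)=\frac1N\sum_i\tau_i(t).$$

The network $G_{N,q}$ is a ring of $N$ PEs, of which $n=2\lfloor qN/2\rfloor$ are chosen uniformly and linked in uniformly random pairs (*8*). A link that duplicates a ring edge is ignored. Brackets $\langle\cdot\rangle$ denote averages over the dynamics on a fixed network. "With high probability" (whp) refers to the choice of network as $N\to\infty$. Define

$$u_*=\inf\{u(F):\ F\text{ is a finite tree with all degrees at most }3\}.$$

**Theorem 1 (utilization).**

(a) *The limit $u_0=\lim_{N\to\infty}u(G_{N,0})$ exists, and*
$$0<u_*\le\tfrac15<\tfrac12\ln\tfrac32\le u_0 .$$

(b) *For every fixed $q\in(0,1]$ and $\varepsilon>0$, whp $u(G_{N,q})\le u_*+\varepsilon$.*

(c) *For every fixed $q$ with $0<q<1-1/\sqrt2\approx0.293$,*
$$u(G_{N,q})\to u_*\quad\text{in probability as }N\to\infty .$$
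*The same holds if $q\to0$ with $q=N^{-o(1)}$.*

**Theorem 2 (width).** *There are absolute constants $c,C,q_0>0$ with the following properties. For every fixed $q\in(0,1]$, whp*
$$\sup_t\,\langle w^2(t)\rangle\le Cq^{-2}.$$
*For every fixed $q\in(0,q_0]$, whp*
$$\liminf_{t\to\infty}\frac1t\sum_{s=1}^t\langle w^2(s)\rangle\ge c\,q^{-2}.$$

The plateau includes the value $q=0.10$ studied in (*3*). Compared with the measured value of $u_0$, the limiting loss exceeds 18%.

Part (b) is a rare-region effect of the Griffiths type (*9*). A large network contains a patch in which every PE is linked, and the whole simulation must wait for that patch. The main point of part (c) is that all the other links together cause no further loss. This follows from a criterion that involves no random network. Let $W_D(x)$ count the nonbacktracking walks of length $D$ from $x$, that is, the walks that never reverse their last step.

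**Theorem 3.** *Let $G$ be finite and connected, with degrees at most 3, and let $x$ have degree at most 2. If $\sum_D2^{-D/2}W_D(x)<\infty$, then $u(G)\ge u_*$.*

The growth rate $\sqrt2$ is also the threshold in Grigorchuk's cogrowth formula for random walks (*10*). Our dynamics is nonlinear, so we use no spectral theory. Instead we adapt the out-and-back branching argument that Lalley and Sellke (*11*) devised for the contact process on trees.

We begin by expressing virtual times through chains of dependent events, as is standard for ballistic deposition. Give each vertex an independent Poisson process of *events*, of rate one in virtual time. Its successive gaps serve as the increments of that PE.

A *chain* of length $m$ from $x_1$ to $x_m$ is a sequence of events $(x_1,s_1),\dots,(x_m,s_m)$ with $s_1<\dots<s_m$ and $x_{k+1}\in[x_k]$. Let $L_G(x,y;T)$ be the greatest length of a chain from $x$ to $y$ in $(0,T]$, or zero if there is none. A dot in place of $x$ or $y$ means that this end is free. Reversing time preserves the law of the events and exchanges the ends of a chain.

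**Lemma 1.**

(i) *For $t\ge1$, $\tau_i(t)$ is the earliest time at which a chain of length $t$ ends at $i$. In particular, it is a stopping time for the events.*

(ii) *If $i$ and $j$ are at distance $r$, then $(\tau_i(t)-\tau_j(t))^+$ is stochastically at most a sum of $r$ independent mean-one exponentials.*

(iii) *If $G$ is finite, $L_G(x,y;T)/T$ converges almost surely to a constant $\mu(G)$, the same for all fixed or free ends. Moreover $u(G)=1/\mu(G)=\lim_t\langle\tau_i(t)\rangle/t$. Hence $u(G)\le u(F)$ for every connected subgraph $F$.*

*Proof.* We claim that $\tau_i(t+1)$ is the first event at $i$ after the time $\min_{j\in[i]}\tau_j(t)$. This is clear if $i$ updates. If it idles, its virtual time just before its latest update was at most every neighbor's time then, and so also now. Thus $i$ has no event strictly between that minimum and $\tau_i(t)$. Induction gives (i).

For (ii), start at the stopping time $\tau_j(t)$ and wait in turn for an event at each further vertex of a shortest path to $i$. Append these events to the chain, and discard its first $r$ events.

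For (iii), $L_G(\cdot,\cdot;T)$ is subadditive, so Kingman's theorem (*12*) gives the limit. Except with probability exponentially small in $\sqrt T$, every ordered pair of vertices is joined by a chain in $(0,\sqrt T]$ and by one in $(T-\sqrt T,T]$. These intervals contain $o(T)$ events. By the Borel–Cantelli lemma along integer $T$, fixing the ends does not change the limit.

Now (i) gives $\tau_i(t)/t\to1/\mu(G)$. The means converge too, since $\tau_i(t)$ is at most the time of the $t$th event at $i$. Finally, the number of updates of $i$ equals its number of events up to $\tau_i(t)$, which is asymptotic to $\tau_i(t)$. ∎

Let $\mathbb B$ be the infinite tree with root $o$ in which every vertex has two children. Every finite tree with degrees at most 3 embeds in $\mathbb B$ with a leaf at $o$. The mean number of chains of length $m$ from $o$ in $(0,T]$ is at most $(4T)^m/m!$, so $\langle L_{\mathbb B}(o,o;T)\rangle=O(T)$.

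Chains from $o$ to $o$ concatenate, so their maximal length is superadditive. Kingman's theorem and monotone convergence give, almost surely,

$$\lim_{T\to\infty}\frac{L_{\mathbb B}(o,o;T)}T=\sup_F\,\sup_{T\in\mathbb N}\frac{\langle L_F(o,o;T)\rangle}T=\sup_F\mu(F)=\frac1{u_*}=:\mu_*<\infty. \tag{1}$$

Here $F$ runs over the finite subtrees containing $o$. The next lemma bounds the probability that a chain to a distant vertex beats the rate $\mu_*$. The bound is uniform in the duration and in the margin, which is why the plateau is exact.

**Lemma 2.** *Fix $a>\mu_*$. For $y\in\mathbb B$ at depth $D$, let $p_D(T)=\Pr[L_{\mathbb B}(o,y;T)\ge aT]$. Then*
$$p_D(T)\le2^{-D/2}\qquad\text{for all }D\ge0,\ T>0,$$
*and $p_D(T)\to0$ as $T\to\infty$ for each $D$.*

*Proof.* By time reversal and the independence of disjoint time intervals,
$$p_D(T)^2\le\Pr[L_{\mathbb B}(o,o;2T)\ge2aT].$$
The right side tends to zero by Eq. 1.

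Suppose now that $2^Dp_D(T)^2>1$ for some $D$ and $T$. For each $k$ we build $k$ generations of a branching process, starting from $o$. Generation $j$ consists of vertices at depth $j(D+1)$.

Let $v$ belong to generation $j<k$. Call a vertex $y$ lying $D$ levels below $v$ *good* if the subtree rooted at $v$ contains both

- a chain of length at least $aT$ from $v$ to $y$ during $(jT,(j+1)T]$, and
- a chain of length at least $aT$ from $y$ to $v$ during $((2k-j-1)T,(2k-j)T]$.

The offspring of $v$ are the left children of its good vertices.

Members of one generation use disjoint subtrees, and different generations use disjoint time intervals. We therefore have a Galton–Watson process. Its offspring law does not depend on $k$ and has mean $2^Dp_D(T)^2>1$. So generation $k$ is nonempty with probability bounded away from zero.

When it is nonempty, follow the outward chains along one line of descent and then the inward chains. They join into a chain from $o$ to $o$ of length at least $2kaT$ in $(0,2kT]$. As $k\to\infty$, this contradicts Eq. 1. ∎

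To apply this to a graph with cycles, we lift chains to a tree, following the idea used for percolation by Benjamini and Schramm (*13*). Let $\tilde G$ be the tree of nonbacktracking walks from $x$, rooted at the empty walk $\tilde x$. The map $\pi$ that sends a walk to its endpoint takes each $[y]$ bijectively onto $[\pi y]$.

**Lemma 3.** *For finite $G$, the length $L_G(x,\cdot;T)$ is stochastically at most $L_{\tilde G}(\tilde x,\cdot;T)$.*

*Proof.* On $\tilde G$, let $H_y(s)$ be the greatest length of a chain from $\tilde x$ to $y$ by time $s$, or $-\infty$ if there is none. Put $M_v=\max_{\pi y=v}H_y$.

We construct events on $G$ by letting each vertex $v$ copy the events of one lift $y_v\in\pi^{-1}(v)$ at a time. Until the first event at $\tilde x$, use fixed lifts with $y_x=\tilde x$. At each later time $s$, choose $y_v$ so that
$$\max_{y\in[y_v]}H_y(s-)=\max_{v'\in[v]}M_{v'}(s-),$$
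breaking ties by a fixed order. Such a lift exists by the stated property of $\pi$.

The choice depends only on the past, and distinct vertices copy distinct lifts. The copied processes are therefore independent Poisson processes of rate one (*14*).

Define $h_v$ on $G$ from these events as $H_y$ was defined on $\tilde G$. Just after the first event at $x$ we have $h=M$. At any later event at $v$, the value $h_v$ becomes $1+\max_{[v]}h$, while $M_v$ becomes at least $1+\max_{[v]}M$. Since $M$ never decreases, $h\le M$ at all times. ∎

*Proof of Theorem 3.* The tree $\tilde G$ embeds in $\mathbb B$ with $\tilde x$ at $o$, and it has $W_D(x)$ vertices at depth $D$. For $a>\mu_*$, Lemma 3 gives
$$\Pr[L_G(x,\cdot;T)\ge aT]\le\sum_DW_D(x)\,p_D(T).$$
By Lemma 2 and dominated convergence, the sum tends to zero. Thus $\mu(G)\le a$ for every $a>\mu_*$. ∎

We next check that the random network meets this criterion and still contains every finite tree of degree at most 3. The restriction to neighborhoods with at most one cycle is a standard device for sparse random graphs (*15*).

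**Lemma 4.**

(i) *If $q$ stays below a constant smaller than $1-1/\sqrt2$, then whp $\sum_D2^{-D/2}W_D(x)<\infty$ for every vertex $x$ of $G_{N,q}$.*

(ii) *If $q=N^{-o(1)}$, and in particular if $q>0$ is fixed, then any given finite tree with degrees at most 3 is whp a subgraph of $G_{N,q}$.*

*Proof.* For (i), choose a constant $q'<1-1/\sqrt2$ strictly above the bound on $q$. The positive root $\beta$ of
$$\beta^2=\beta+2q'$$
lies in $(1,\sqrt2)$. Fix $b\in(\beta,\sqrt2)$ and put $\ell=\lfloor\frac15\log_2N\rfloor$.

Examine the vertices within distance $\ell$ of $x$ in breadth-first order, revealing whether each has a link and where it leads. At most $3\cdot2^\ell$ vertices are examined. For large $N$, given the history, a vertex of unknown status has a link with probability at most $q'$. Its partner is uniform among the other vertices of unknown status.

Give a vertex weight $2/\beta$ if it is first discovered through a link, and weight 1 otherwise. Examining a vertex of weight $f$, other than $x$, discovers new vertices of total weight $X\le3$. The conditional mean of $X$ is at most $\beta f$. Indeed, $X\le2$ for a vertex reached through a link, and the mean is at most $1+2q'/\beta=\beta$ for one reached along the ring. Hence there is $s_0>0$ such that, conditionally on the history,
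$$\mathrm E\,e^{sX}\le1+\tfrac13(e^{3s}-1)\beta f\le e^{sbf}\qquad(0\le s\le s_0).$$

Let $Y_k$ be the total weight at distance $k$. Since $Y_1\le4$, iteration gives $\mathrm E\exp(s_0b^{1-k}Y_k)\le e^{4s_0}$ for $1\le k\le\ell$. By Markov's inequality, the ball of radius $\ell$ has $O(b^\ell\ln N)$ vertices, except with probability $o(1/N)$.

Call $x$ and the far ends of the revealed links *seeds*. A link is *bad* if its far end is within ring distance $10\ell$ of an earlier seed. Each link is bad with conditional probability $O(\ell2^\ell/N)$. Two bad links therefore occur with probability $O(\ell^216^\ell/N^2)=o(1/N)$.

Let $U$ be the union of the revealed links and the ring arcs of radius $\ell$ around the seeds. It contains every walk of length $\ell$ from $x$. Build $U$ one link at a time. A link that is not bad attaches a new, disjoint arc and creates no cycle. The arc of the first bad link meets at most one earlier arc, so it creates at most one cycle. Thus, except with probability $o(1/N)$, the graph $U$ has at most one cycle.

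In such a graph, a nonbacktracking walk from $x$ is determined by its endpoint and its signed number of crossings of a fixed edge of the cycle. So whp, for all $x$ at once,
$$W_\ell(x)\le(2\ell+1)\,O(b^\ell\ln N)\le\tfrac12\,2^{\ell/2}.$$
Cutting longer walks into pieces gives $W_D(x)\le3^\ell(\frac12 2^{\ell/2})^{\lfloor D/\ell\rfloor}$, which proves (i).

For (ii), it suffices to find the ball of any fixed radius $R$ in the 3-regular tree. Make $\lfloor N^{1/3}\rfloor$ successive explorations to depth $R$. Start each at ring distance more than $10R$ from all vertices met so far. An exploration finds the required ball if every examined vertex has a link, and every newly revealed link lands at ring distance more than $10R$ from all vertices met before. For large $N$ this has conditional probability at least $(q/2)^{3\cdot2^R}=N^{-o(1)}$. Hence whp some exploration succeeds. ∎

Lemmas 4(ii) and 1(iii) give Theorem 1(b), and they give the same bound when $q=N^{-o(1)}$. Under the hypotheses of part (c), the network has a vertex of degree 2. Lemma 4(i) and Theorem 3 then give $u(G_{N,q})\ge u_*$ whp, which proves (c).

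Equation 1 shows that $u_*>0$. To complete part (a), we show that the number $1/5$ separates the plateau from the ring. On the infinite line, let $\sigma_m$ be the earliest ending time of a chain of length $m$ that starts at site 0.

**Lemma 5.** *We have $\lim_Nu(G_{N,0})=u_0$, where $u_0=\inf_m\langle\sigma_m\rangle/m\ge\frac12\ln\frac32$.*

*Proof.* Restarting from the end of an optimal chain shows that $\langle\sigma_m\rangle$ is subadditive. Hence $\langle\sigma_m\rangle/m$ tends to its infimum $u_0$. On a ring with $N>2m+1$, concatenating optimal chains of length $m$ gives $u(G_{N,0})\le\langle\sigma_m\rangle/m$.

Conversely, Lemma 3 and time reversal show that $\tau_i(m)$ on the ring is stochastically at least $\sigma_m$. Thus $u(G_{N,0})\ge u_0$, and the limit follows.

Among the chains that attain $\sigma_m$, choose one with the least sum of event times. Its gap $(s_k,s_{k+1})$ obeys two exclusions.

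- It contains no event in $[x_k]\cap[x_{k+1}]$. Otherwise we could insert that event, discard the last one and finish earlier.
- If $x_{k+2}=x_k$, it contains no event in $[x_k]$. Otherwise that event could replace event $k+1$.

So three sites are empty during a stay ($x_{k+1}=x_k$) and during a move that is immediately undone. Two sites are empty during any other move.

Fix the sequence of sites and average the sum of $e^{-2s_m}$ over all chains obeying these exclusions. By the Mecke formula (*16*), the first event contributes a factor $1/2$. A gap with $j$ empty sites contributes $\int_0^\infty e^{-(2+j)s}ds=1/(2+j)$.

The sum over site sequences is governed by the following matrix. Its rows give the current step and its columns the next, in the order (move, stay):
$$A=\begin{pmatrix}\frac14+\frac15&\frac14\\[2pt]\frac25&\frac15\end{pmatrix},\qquad A\binom76=\binom{4.65}{4}\le\frac23\binom76 .$$
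Therefore $\langle e^{-2\sigma_m}\rangle=O((2/3)^m)$. Jensen's inequality gives the bound on $u_0$. ∎

For the tree we use Lemma 2 in the opposite direction. We construct chains of rate 5 that are too probable to be faster than $\mu_*$.

**Lemma 6.** *We have $\mu_*\ge5$.*

*Proof.* Consider a gap between two events at a vertex $v$, with two neighbors of $v$ designated. We define a *filling* of the gap, which is a set of events that can be inserted into a chain there. A filling of level 0 is empty. A filling of level $j\ge1$ is empty if neither designated neighbor has an event in the gap. Otherwise, let $v'$ be the one that has the first such event, and take all events of $v'$ in the gap. Between consecutive ones, add a filling of level $j-1$, designating the two neighbors of $v'$ other than $v$.

Let $B_j(s)$ be the size of a level-$j$ filling of a gap of duration $s$. For $z>0$, put
$$\Gamma_j(r)=z\int_0^\infty e^{-rs}\big\langle z^{B_j(s)}\big\rangle\,ds .$$
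Provided that $\Gamma_{j-1}(r+1)<1$, we have

$$\Gamma_0(r)=\frac zr,\qquad \Gamma_j(r)=\frac z{r+2}\left[1+\frac{2z}{(r+1)\big(1-\Gamma_{j-1}(r+1)\big)}\right]. \tag{2}$$

To see this, note that an empty filling contributes $1/(r+2)$ to the integral. In a nonempty one, the first event of $v'$ contributes $2z/(r+2)$. Each later event of $v'$, together with the filling before it, contributes $\Gamma_{j-1}(r+1)$. The final interval, in which $v'$ has no event, contributes $1/(r+1)$. Summing the geometric series gives Eq. 2.

Fix a ray $o=y_0,y_1,y_2,\dots$ in $\mathbb B$. With positive probability there is a chain through $y_0,y_1,y_2$ in $(0,1]$. From time 1 on, extend it in stages. A stage that starts at $y_D$ waits for the next event at $y_D$ or $y_{D+1}$ and appends it. If that event is at $y_D$, the stage also inserts a level-2 filling of its waiting interval, designating the two neighbors other than $y_{D+1}$. All the required neighbors exist because $D\ge2$.

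The stages are independent and identically distributed. Let $g$ be the duration of a stage, $\nu$ its number of events, and $d\in\{0,1\}$ its advance along the ray. With $z=e^\theta$ and $r=2+5\theta$,
$$\Phi(\theta):=\big\langle2^{d/2}e^{\theta(\nu-5g)}\big\rangle=\frac{\sqrt2\,z}r+\Gamma_2(r).$$
Equation 2 gives the following rounded values.

| $\theta$ | $\Gamma_1(r+1)$ | $\Gamma_2(r)$ | $\sqrt2\,z/r$ | $\Phi(\theta)$ |
|---|---|---|---|---|
| 0.35 | 0.34800 | 0.47296 | 0.53516 | 1.0081 |
| 0.40 | 0.35417 | 0.47837 | 0.52744 | 1.0058 |
| 0.45 | 0.36125 | 0.48564 | 0.52187 | 1.0075 |

The function $\Phi$ is convex, so its minimum is attained at some $\theta_*\in(0.35,0.45)$. Extending the two chords gives
$$\Phi(\theta_*)\ge2\Phi(0.40)-\Phi(0.35)>1.003 .$$

Reweight the law of a stage by $2^{d/2}e^{\theta_*(\nu-5g)}/\Phi(\theta_*)$. Under the new law, $\nu-5g$ has mean zero and finite positive variance. The mean of $g$ is also finite, because the expressions above stay finite when $r$ is lowered slightly.

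Let $D_k,T_k,S_k$ be the sums of $d$, $g$ and $\nu-5g$ over $k$ stages. For a large constant $K$, consider the event
$$\mathcal A_k=\{10\le S_k\le\sqrt k,\ T_k\le Kk\}.$$
By the central limit theorem and the law of large numbers, its probability under the new law stays above some $\kappa>0$ for large $k$. Under the original law, therefore,

$$\big\langle2^{D_k/2}\mathbf 1_{\mathcal A_k}\big\rangle\ge\kappa\,(1.003)^ke^{-\sqrt k}. \tag{3}$$

Suppose that $\mathcal A_k$ occurs together with the independent initial chain. Then we have a chain from $o$ to $y_{D_k+2}$ that ends by the integer time $T=\lceil T_k\rceil+1$. Its length is at least $5T_k+10\ge5T$. If $\mu_*<5$, Lemma 2 with $a=5$ bounds the left side of Eq. 3 by a constant times
$$\sum_{D\le k}\ \sum_{T\le Kk+2}2^{D/2}p_{D+2}(T)=O(k^2).$$
This contradicts Eq. 3. ∎

This completes the proof of Theorem 1. The jump in utilization also sets the width. A stretch of ring without links would run faster than the network allows, so it must develop a slope of order one. Such stretches have length of order $1/q$, while the random links keep different stretches close to one another.

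*Proof of Theorem 2.* Throughout, $c$ and $C$ denote positive absolute constants. For a linked PE $v$, let $\lambda_v$ be the ring distance to the next linked PE clockwise.

The linked set can be coupled so that whp it contains a set of independent marks of density $q/2$. Adding marks can only decrease the sum of the fourth powers of the gaps. The law of large numbers for geometric gaps, followed by Hölder's inequality, gives whp

$$\sum_v\lambda_v^{\,j}\le Cnq^{-j}\qquad(j=2,3,4). \tag{4}$$

*Upper bound.* Replace each stretch between successive linked PEs by a single edge. The resulting 3-regular multigraph $\mathcal K$ is an $n$-cycle plus a uniform matching, a model studied by Bollobás and Chung (*17*). Put $\delta=1/100$. We check that whp every set of $k\le n/2$ vertices has at least $\delta k$ edges leaving it.

At most $2(en/\delta k)^{\delta k}$ sets have $\delta k$ or fewer cycle edges leaving them. In each, there are at most $(e/\delta)^{\delta k}$ ways to choose up to $\delta k$ vertices that are matched outside. The remaining vertices are matched among themselves with probability at most $(k/n)^{(1-\delta)k/2}$. The product of these bounds is
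$$2\Big[(e/\delta)^{2\delta}(k/n)^{(1-3\delta)/2}\Big]^k\le2(0.8)^k .$$
For each fixed $k$ the left side tends to zero, so its sum over $k$ does too.

Now let $\phi$ be a function on $\mathcal K$ with median zero. Summing the expansion bound over its level sets gives
$$\delta\sum_v|\phi_v|\le\sum_{vv'}|\phi_v-\phi_{v'}|,$$
where $vv'$ runs over the edges of $\mathcal K$.

Let $f_i$ be $\tau_i(t)$ minus a median of the virtual times of the linked PEs. As in Matoušek's extrapolation argument (*18*), take $\phi=|f|^3f$. Then $|\phi_v-\phi_{v'}|\le4(|f_v|^3+|f_{v'}|^3)|f_v-f_{v'}|$, and Hölder's inequality yields
$$\sum_vf_v^4\le C\sum_{vv'}(f_v-f_{v'})^4 .$$
By Lemma 1(ii) and Eq. 4, the right side has mean at most $Cnq^{-4}$.

Compare each PE with the linked PE at the start of its stretch. Lemma 1(ii) and the Cauchy–Schwarz inequality give, for every $t$,
$$N\langle w^2(t)\rangle\le\sum_i\langle f_i^2\rangle\le2\Big(\sum_v\lambda_v^2\Big)^{1/2}\Big\langle\sum_vf_v^4\Big\rangle^{1/2}+C\sum_v\lambda_v^3\le Cnq^{-3}.$$
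Since $n\le qN$, this is the upper bound.

*Lower bound.* Put $\Delta=\frac12(u_0-\frac15)>0$. By Theorem 1, whp $u(G_{N,q})\le u_0-\Delta$. Let $m=\lfloor1/q\rfloor$ and $k=\lfloor\Delta m/2\rfloor$. Choose $q_0\le1/4$ small enough that $k\ge1$ whenever $q\le q_0$.

Call a PE $i$ *free* if no PE within ring distance $m$ of it is linked. The linked set can be coupled so that whp it lies inside a set of independent marks of density $2q$. Since $(1-2q)^{2m+1}\ge2^{-12}$, whp at least $cN$ PEs are free.

Fix a free $i$ and a step $t\ge1$, and consider the stopping time $\rho=\min_{|j-i|\le m}\tau_j(t)$. In a chain of length $t+m$ that ends at $i$, the last $m+1$ events lie in the link-free window $|j-i|\le m$. The first of them occurs no earlier than $\rho$, so the last $m$ occur after $\rho$. The strong Markov property, time reversal and Lemma 5 give

$$\langle\tau_i(t+m)\rangle\ge\langle\rho\rangle+\langle\sigma_m\rangle\ge\langle\rho\rangle+u_0m. \tag{5}$$

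Let $J_i=\{i+rk:\ r\in\mathbb Z,\ |rk|\le m\}$, a set of at most $C$ sites. The site that attains $\rho$ is within distance $k$ of $J_i$. The argument for Lemma 1(ii), started at time $\rho$, gives $\langle\min_{j\in J_i}\tau_j(t)\rangle\le\langle\rho\rangle+k$.

Put $Z_i(t)=\tau_i(t)-\min_{j\in J_i}\tau_j(t)$. By Eq. 5,
$$\langle Z_i(t)\rangle\ge u_0m-k-\langle\tau_i(t+m)-\tau_i(t)\rangle .$$
The last term telescopes, and by Lemma 1(iii) its time average tends to $u(G_{N,q})\,m$. So the time average of $\langle Z_i\rangle$ has lower limit at least $\Delta m/2$. By Jensen's inequality, that of $\langle Z_i^2\rangle$ has lower limit at least $(\Delta m/2)^2$.

On the other hand,
$$\sum_{i\text{ free}}Z_i^2\le\sum_i\sum_{j\in J_i}(\tau_i-\tau_j)^2\le CNw^2 .$$
There are at least $cN$ free PEs, so the lower bound follows. ∎

These results limit what the sparse scheme of (*3*) can achieve. Any fixed positive fraction of links does bound the width. However, a very small fraction gives the same limiting utilization as $q=1/4$, with a far wider time horizon. The squared width grows as $q^{-2}$, faster than the inverse density found in the linear theory (*4*). The theorems do not concern the other scheme of (*3*), in which links are checked only occasionally.

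The order of limits matters: the steady state is taken first, and then $N\to\infty$. Large fully linked patches appear only in very large networks, so we expect the approach to $u_*$ to be slow. This may explain why the exponent fitted in (*5*), for a related ensemble, decreases with $N$.

Three questions remain open. We have no closed form for $u_*$. The condition $q<1-1/\sqrt2$ is sufficient for the plateau, and we do not know how much further the plateau extends. Finally, our upper and lower bounds match because a fully linked ring is locally a regular tree. A higher-dimensional lattice with random links is not, so an exact plateau there would need a different argument.

**References and Notes**

1. B. D. Lubachevsky, *J. Comput. Phys.* **75**, 103 (1988).
2. G. Korniss, Z. Toroczkai, M. A. Novotny, P. A. Rikvold, *Phys. Rev. Lett.* **84**, 1351 (2000).
3. G. Korniss, M. A. Novotny, H. Guclu, Z. Toroczkai, P. A. Rikvold, *Science* **299**, 677 (2003).
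4. B. Kozma, M. B. Hastings, G. Korniss, *Phys. Rev. Lett.* **92**, 108701 (2004); arXiv:cond-mat/0309196.
5. L. Ziganurova, L. N. Shchur, arXiv:1807.04463 (2018).
6. R. Atar, S. Athreya, M. Kang, *Electron. Commun. Probab.* **6**, 31 (2001).
7. G. Braun, arXiv:2001.09836 (2020).
8. Bidirectional links, with at most one per PE, follow the convention of H. Guclu, G. Korniss, M. A. Novotny, Z. Toroczkai, Z. Rácz, arXiv:cond-mat/0601058 (2006).
9. R. B. Griffiths, *Phys. Rev. Lett.* **23**, 17 (1969).
10. R. I. Grigorchuk, in *Multicomponent Random Systems* (Dekker, New York, 1980), p. 285.
11. S. P. Lalley, T. Sellke, *Ann. Probab.* **26**, 644 (1998).
12. J. F. C. Kingman, *Ann. Probab.* **1**, 883 (1973). We use the following form. For a nonnegative, stationary, ergodic, subadditive process with means $O(T)$, the ratio $X_{0,T}/T$ converges almost surely to $\inf_T\langle X_{0,T}\rangle/T$. For a superadditive process, the infimum becomes a supremum.
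13. I. Benjamini, O. Schramm, *Electron. Commun. Probab.* **1**, 71 (1996).
14. This is Watanabe's theorem: counting processes that have intensity one in a common filtration and no simultaneous jumps are independent Poisson processes. See P. Brémaud, *Point Processes and Queues* (Springer, New York, 1981).
15. See, for example, E. Lubetzky, A. Sly, *Duke Math. J.* **153**, 475 (2010).
16. The mean of a sum over tuples of distinct Poisson points equals the integral, over their positions, of the mean of the summand with those points added. See G. Last, M. Penrose, *Lectures on the Poisson Process* (Cambridge Univ. Press, 2017), chap. 4.
17. B. Bollobás, F. R. K. Chung, *SIAM J. Discrete Math.* **1**, 328 (1988).
18. J. Matoušek, *Israel J. Math.* **102**, 189 (1997).
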